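# Steering $k$-Opt from a Random Tour: The Metric TSP Separates $k=2$ from $k=3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandra, Karloff and Tovey asked whether the $k$-opt algorithm for the traveling salesman problem has a better performance guarantee when it starts from a random tour. We study this question for metric instances. For $k\ge 3$ we give a deterministic polynomial-time pivot rule, guided by a spanning-tree tour, that takes a uniformly random tour by at most $n/2$ improving moves to a tour of expected length $O(OPT)$. For $k=2$ no such rule exists. There are instances on which, from all but an exponentially small fraction of the tours, every sequence of strictly improving moves ends at a tour of length $\Omega(n^{1/4})\cdot OPT$.

## 1 Introduction

The $k$-opt algorithm repeatedly replaces at most $k$ edges of a tour so as to make it strictly shorter. This description leaves open the initial tour and the *pivot rule*, which selects among the improving moves. Worst-case analysis hands both choices to an adversary.

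Chandra, Karloff and Tovey [4] ended their study of $k$-opt with four open problems. Zhong [15] answered two, and Englert, Röglin and Vöcking [6] answered a third. The remaining one asks whether better guarantees are possible if the initial tour is random and the improving moves are then chosen deterministically. It is the subject of this paper.

**Worst case: how long can a locally optimal tour be?** In metric spaces the ratio of $k$-opt is polynomial in $n$ for every fixed $k$. It is $\Omega(n^{1/(2k)})$ [4] and $O(n^{1/k})$ [15]. For $k=2$ it is exactly $\sqrt{n/2}$ [9], and for $k=3$ it is $\Theta(n^{1/3})$ [15]. Better bounds are known for geometric instances [3, 4] and for random or perturbed instances [4, 6, 11]. These results restrict or randomize the instance and then bound its worst local optimum. Lower bounds that hold for every pivot rule are known for the running time, from specially chosen initial tours [7].

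**Random start: which tours can be reached?** Here the metric is arbitrary and only the initial tour is random. We know of no earlier guarantee in this setting better than the worst-case bounds. Our results are:

- For every $k\ge3$, a deterministic polynomial-time pivot rule achieves expected ratio $O(1)$ in every metric space (Theorem 4.1). It makes at most $n/2$ moves, each changing at most three edges.
- For $k=2$ and infinitely many $n$, there is a metric space in which, with probability $1-e^{-\Omega(n)}$, *every* improving sequence ends with ratio at least $n^{1/4}/1000$ (Theorem 3.1). Neither unlimited computation in the pivot rule nor subexponentially many random restarts can help.
- The choice of rule matters. For every fixed $k$ there are metric spaces in which some improving sequence from almost every tour ends at a $k$-optimal tour of polynomial ratio (Proposition 3.4).

Thus, although 2-opt and 3-opt both have polynomial worst-case ratios, only 3-opt can be steered from a typical tour to a good one in every metric space. Our rule has memory, it consults a precomputed reference tour, and its constant is very large. The point of the theorem is that descending paths to good tours exist and can be found efficiently. We prove nothing about first-improvement or best-improvement 3-opt.

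Several ingredients come from elsewhere. The instance for 2-opt is the complete bipartite construction of [4] with fewer vertices per site, and our cycle count is the one used for sorting by reversals [1]. The 3-change we use is a sequential exchange in the sense of Lin and Kernighan [12]. Pushing leftover edges into a shrinking sequence of vertex sets follows iterative absorption [2]. The quadratic potential comes from max-weight scheduling [14], and the assignment of hubs is linear probing [10].

## 2 Preliminaries

An instance is a metric space $(V,d)$ with $n$ points. We write $d(e)$ for the length of an edge, $wt(T)$ for the length of a tour, and $OPT$ for the optimal length. Every tour has length at most $n\cdot OPT/2$.

A *$k$-change* turns a tour into a tour by replacing at most $k$ edges. It is *improving* if the length strictly decreases. A tour is *$k$-optimal* if it has no improving $k$-change. A *pivot rule* is a procedure that, given the instance and the initial tour, selects improving changes one after another. Our rule may stop before reaching a $k$-optimal tour; any continuation only shortens the tour.

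A *random tour* is a uniformly random assignment of the vertices to $n$ *slots*, which are visited in cyclic order. If the tour is given only as a cycle, a rule can simulate itself on all $2n$ numberings of the slots and follow the best.

We use three standard inequalities [8, 13].

**Fact 2.1.**

(a) *If $X$ has mean $\mu$ and is hypergeometric or a sum of independent $[0,1]$-valued variables, then $P[|X-\mu|\ge y]\le 2\exp(-y^2/(2\mu+y))$.*

(b) *A martingale with $t$ differences, each of absolute value at most $c$, rises by $y$ or more with probability at most $\exp(-y^2/(2tc^2))$.*

(c) *If a function $f$ of a uniformly random permutation of $t$ objects changes by at most $c$ under every transposition, then $P[f\ge Ef+y]\le\exp(-y^2/(2tc^2))$.*

## 3 Lower Bounds from a Random Tour

### 3.1 A Lower Bound for 2-Opt Under Every Pivot Rule

**Theorem 3.1.** *For infinitely many $n$ there is an $n$-point metric space in which, with probability $1-e^{-\Omega(n)}$, every tour reachable from a random tour by improving 2-changes has length at least $\frac{n^{1/4}}{1000}\cdot OPT$.*

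Let $s$ be a positive integer, $M=2^{24}s^3$, and $n=Ms=(64s)^4$. Place $s$ vertices at each of $M$ *sites*. Half of the sites are on the left and half on the right. The distance between two distinct vertices is

1. $1/n$ if they are at the same site;
2. $1$ if they are on opposite sides;
3. $2$ otherwise.

This is a metric. Visiting the sites one at a time, alternating sides, shows that $OPT\le M+1$.

Contracting the sites turns a tour $T$ into a multigraph with $n$ edges and all degrees even. Let $\nu(T)$ be the maximum number of edge-disjoint cycles in this multigraph, where loops and pairs of parallel edges count as cycles. Let $w(T)$ be the total length of the edges that are not loops. A tour changes sides an even number of times, so $w(T)$ is an even integer.

**Lemma 3.2.** *An improving 2-change does not increase $\nu+w/2$.*

**Proof.** Let the change take $T$ to $T'$. In a maximum family of edge-disjoint cycles for $T'$, at least $\nu(T')-2$ cycles avoid the two new edges. Delete all cycles of the family that avoid the new edges from the multigraph of $T$. What remains has even degrees and contains both removed edges. It therefore splits into at least one cycle, and into at least two if a removed edge is a loop. So $\nu$ increases by at most 1, and it does not increase if a loop is removed.

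Loops account for at most $2/n$ of the change in length. Hence an improving change either lowers $w$ by at least 2, or keeps $w$ fixed and removes a loop. In both cases $\nu+w/2$ does not increase. ∎

**Lemma 3.3.** *With probability $1-e^{-\Omega(n)}$, a random tour $T_0$ has $\nu(T_0)+w(T_0)/2\le 0.96n$.*

**Proof.** Each edge joins opposite sides with probability at least $1/2$, so $E[w]\le 3n/2$. Let $\nu_4$ be the maximum number of edge-disjoint cycles of length at most 4. Then $\nu\le n/5+\nu_4$.

A cycle of length at most 4 consists of $t\le4$ vertex-disjoint subpaths of the tour, each ending at the site where the next begins. There are at most $(8n)^t$ choices for the slots and directions of these subpaths. For each choice, the sites match with probability at most $(2s/n)^t$. Thus
$$E[\nu_4]\le\sum_{t=1}^4(16s)^t\le 2(16s)^4=n/128 .$$
A transposition alters at most four edges, so it changes $\nu_4+w/2$ by at most 8. Since $\frac15+\frac34+\frac1{128}<0.96$, Fact 2.1(c) gives the lemma. ∎

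Let $T$ be reachable from such a $T_0$. It has at least $n-w(T)$ loops, so
$$n-w(T)/2\le\nu(T)+w(T)/2\le0.96n .$$
Hence $wt(T)/OPT\ge0.08n/(M+1)\ge s/13$, and Theorem 3.1 follows. ∎

### 3.2 A Lower Bound for $k$-Opt Under a Bad Pivot Rule

**Proposition 3.4.** *For every fixed $k\ge2$ and infinitely many $n$, there is an $n$-point metric space in which, with probability $1-o(1)$, some sequence of improving 2-changes leads from a random tour to a $k$-optimal tour of length $\Omega(n^{1/(6k)})\cdot OPT$.*

**Proof.** By [4, Theorem 3.5], for infinitely many $m$ there is an $m$-point metric space with a $k$-optimal tour $(o,v_1,\dots,v_{m-1})$ of ratio $\Omega(m^{1/(2k)})$. Adding a tiny constant to all distances does not affect which moves are improving. So we may assume that the triangle inequality is strict.

Replace $o$ by $m^3$ copies at mutual distance 0. (A second tiny shift makes these distances positive.) A $k$-optimal tour stays $k$-optimal when a vertex is duplicated and its copy is visited directly after it [15, proof of Lemma 3.2]. Thus any tour containing the path $v_1,\dots,v_{m-1}$ is $k$-optimal and has the required ratio.

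With probability $1-O(1/m)$, no two of the $v_i$ are adjacent in the random tour. We then build the path as in the savings heuristic [5]. Suppose $v_1,\dots,v_i$ has been built, and orient the tour so that $v_i$ is followed by a copy of $o$. The vertex $v_{i+1}$ is also followed by a copy. The 2-change on these two edges joins $v_i$ to $v_{i+1}$ and gains $d(v_i,o)+d(v_{i+1},o)-d(v_i,v_{i+1})>0$. ∎

## 4 A Constant Upper Bound for 3-Opt

**Theorem 4.1.** *There are an absolute constant $C$ and a deterministic polynomial-time pivot rule with the following property. Given any metric space, any fixed reference tour of length $L$, and a random initial tour, the rule makes at most $n/2$ improving 3-changes and reaches a tour of expected length at most $CL$.*

Doubling a minimum spanning tree gives $L\le 2\,OPT$, so the expected ratio is at most $2C$.

Here is an outline. The rule hides most of the initial tour from itself and exposes one vertex at a time. It works in $O(\log n)$ stages, each with its own batch of edges. One procedure, the *drain*, disposes of all but a small fraction of the batch. A second procedure, the *sweep*, runs at the start of the next stage. It removes all the leftover edges, at the price of creating at most half as many new ones. Each stage costs a constant times the length of the part of the reference tour on which it works, and these parts shrink geometrically.

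### 4.1 The Exchange

Let $\{z,h\}$ be an edge of the current tour. List the tour as $v_1=z,v_2,\dots,v_n=h$; we call this *reading from $z$ to $h$*. Let $e=\{u,x\}$ and $f=\{u',y\}$ be two other tour edges, with $e$ before $f$. They are *aligned* if $u\to x$ and $u'\to y$ point in the same direction along the tour.

The *exchange* removes $\{z,h\},e,f$ and adds $\{h,x\},\{u,u'\},\{z,y\}$. An added edge may coincide with a removed one; we still treat it as added. Put $\sigma=d(h,x)+d(u,u')$.

**Lemma 4.2.** *If $e$ and $f$ are aligned, the exchange produces a tour. The length decreases by at least*

(a) *$d(e)+d(f)-2\sigma$, if $d(z,y)\le d(z,x)$;*

(b) *$\min\{d(e),d(f)\}-2\sigma$, if the inequalities $d(z,u)\le d(z,x)$ and $d(z,u')\le d(z,y)$ are both true or both false.*

**Proof.** Removing $e$ and $f$ cuts the list into segments $P,Q,R$. Write a bar for reversal. The new tour is $P\bar Q\bar R$ if $u$ precedes $x$, and $P\bar RQ$ otherwise.

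Since $d(z,h)\ge d(z,x)-d(h,x)$, the decrease is at least
$$d(z,x)-d(z,y)+d(e)+d(f)-2d(h,x)-d(u,u'),$$
which proves (a). Since $d(z,u)-d(z,u')\ge-d(u,u')$, the decrease is also at least
$$[d(z,x)+d(e)-d(z,u)]+[d(z,u')+d(f)-d(z,y)]-2\sigma .$$
Both brackets are nonnegative. If both inequalities in (b) are true, the first bracket is at least $d(e)$. If both are false, the second is at least $d(f)$. ∎

### 4.2 Strings and Batches

We choose a small constant $\eta>0$, and then a multiple $H$ of 10 that is large in terms of $\eta$. We assume that $n$ is large in terms of $H$; for smaller $n$ the rule does nothing. Constants in $O(\cdot)$ are absolute, and $O_\eta$, $O_H$ indicate dependence on $\eta$, or on $\eta$ and $H$. An event is *very likely* if it fails with probability at most $\exp(-n^c)$ for some $c=c(H)>0$.

Number the vertices $1,\dots,n$ along the reference tour and put $g_i=d(i,i+1)$. By starting just after a maximum of the partial sums of $g_i-L/n$, we may assume that $g_1+\dots+g_i\le iL/n$ for all $i$. The *span* of an interval $\{a,\dots,b\}$ is $g_a+\dots+g_{b-1}$. It bounds all distances within the interval.

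Define $\beta$ by $(1-\beta)^H=3/4$, so that $\frac1{4H}\le\beta\le\frac1H$. For $j\ge0$ let
$$n_j=\lfloor(1-\beta)^jn\rfloor,\quad S_j=\{1,\dots,n_j\},\quad L_j=(1-\beta)^jL,\quad m_j=\tfrac n4\left(\tfrac34\right)^j,\quad \rho_j=\frac{m_j}{n_j}.$$
Set $S_{-1}=S_0$ and $L_{-1}=L$. The span of $S_j$ is at most $L_j$. Let $J$ be the least integer with $4m_J(1-\beta)^J\le1$. Then $J=O(\log n)$ and $m_J=\Theta(n^{1/(H+1)})$.

Cut the slots into $\lfloor n/H\rfloor$ *strings* of $H$ consecutive slots, with fewer than $H$ slots left over. The *level* of a string is the largest $j\le J$ such that all its vertices lie in $S_j$. *Batch $j$* consists of the strings of level $j$. For $j<J$ we classify the slots of batch $j$ as follows.

- A slot is *inner* if its vertex is in $S_{j+1}$, and *outer* otherwise. Let $A_j$ be the set of vertices in inner slots.
- The first and last slots of a string are *terminal*.
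- A slot in position $5,15,\dots,H-5$ of its string is a *hub* if both neighboring slots are inner. These neighbors are its *leaves*.

We apply the same words to the vertices in these slots. The *pattern* of batch $j$ records which slots belong to the batch and which of them are inner.

**Lemma 4.3.** *Very likely, batch $J$ has at most $8m_J$ slots, and for every $j<J$ batch $j$ has*

1. *between $0.99m_j$ and $1.01m_j$ slots, of which $O(m_j/H)$ are outer;*
2. *at least $m_j/20$ inner hubs and at least $\beta m_j/20$ outer hubs;*
3. *$O(\beta m_j/H)$ outer slots that are terminal or adjacent to an outer slot of the same string.*

**Proof.** First let the slots receive independent uniform vertices. Up to factors $1+o(1)$, the strings contained in $S_j$ have $4m_j$ slots in expectation, and each such slot lies outside $S_{j+1}$ independently with probability $\beta$. Up to the same factors, the expected counts for $j<J$ are:

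- $m_j$ slots in the batch, of which $4\beta m_j$ are outer;
- $0.4m_j((1-\beta)^3-\frac34)$ inner hubs and $0.4m_j\beta(1-\beta)^2$ outer hubs;
- at most $8\beta m_j/H+8\beta^2m_j$ slots as in item 3.

The strings are independent, so by Fact 2.1(a) the stated bounds are very likely in this model.

The counts for level $j$ depend only on which slots hold vertices of $S_{j+1}$, of $S_j\setminus S_{j+1}$, and of $V\setminus S_j$. Condition on each of these three sets receiving as many slots as it has elements. This gives the same distribution of counts as a random tour. The conditioning event is the mode of a trinomial distribution, so it has probability at least $(n+1)^{-2}$. ∎

Initially the inner slots that are neither terminal nor hubs are *hidden*, and all other slots are *exposed*. The rule bases its decisions only on the patterns, the sets $A_j$, the vertices in exposed slots, and the order of the slots in the current tour. It never removes an edge with a hidden end. Consequently:

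**(E)** Given everything seen so far, exposing a hidden slot of batch $j$ produces a uniformly random vertex among those of $A_j$ that are still hidden.

Given the pattern of batch $j$, its inner slots hold a uniformly random sequence of distinct vertices of $S_{j+1}$. The same is true of its outer slots and $S_j\setminus S_{j+1}$. By (E), the order in which the vertices of $A_j$ are exposed is also uniformly random, if we list the initially exposed ones first, in slot order.

### 4.3 The Pivot Rule

To *settle* an edge is to decide never to remove it. A *loose* edge has both ends exposed; one is designated its *handle* and the other its *tail*. To *pass on* an edge in stage $j$ is to make it loose for stage $j+1$. An original edge inside a string is *untreated* until it is removed or given another status.

At the outset we settle the at most $H$ edges that touch leftover slots. Every other edge between strings is loose for stage 0, with its handle in the last slot of a string.

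Stage $j$, for $0\le j<J$, begins by making loose every edge inside a string of batch $j$ that has no hidden end. Its handle is a terminal end if it has one, and either end otherwise. It will be clear from the construction that, at this point, every loose edge has its handle in $S_j$ and its tail in $S_{j-1}$. The stage then runs the sweep and the drain.

**The sweep.** Insert the loose edges of stage $j$ into a queue in increasing order of their tails. Whenever the queue holds three edges, two of them point from tail to handle in the same direction along the tour. Take these two out and repeat the following *trial* until it succeeds.

1. Name the edges $e=\{u,x\}$ and $f=\{u',y\}$, with handles $x$ and $y$, so that $d(z,y)\le d(z,x)$ for at least half of the vertices $z$ still hidden in batch $j$.
2. Make a *request* at $x$. It is served by the lowest-numbered unused hub $h\ge x$ of batch $j$, which becomes used. If there is no such hub, settle $e$ and $f$ and count the trial as a success.
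3. The two leaves of $h$ give opposite readings of the tour. Choose the leaf for which $e$ precedes $f$ when reading from that leaf to $h$. Expose it, and let $z$ be its vertex.
4. If $d(z,y)>d(z,x)$, the trial fails. Otherwise it succeeds. In that case, if $d(e)+d(f)\le2\sigma$, settle $e$ and $f$. If $d(e)+d(f)>2\sigma$, make the exchange, settle $\{h,x\}$ and $\{u,u'\}$, and pass on $\{z,y\}$ with handle $z$.

At the end, settle the at most two edges left in the queue. The exchanges are improving by Lemma 4.2(a). By (E), each trial succeeds with conditional probability at least $1/2$.

Some untreated edges of batch $j$ may now have no hidden end. Each has an end at a leaf exposed in a trial, and we make that leaf its handle. If the other end is outer, we pass the edge on. Otherwise we call it *spare*.

**The drain.** Let $N=\lceil|A_j|/H^2\rceil$. Split $A_j$, in numerical order, into $N$ *clusters* whose sizes differ by at most one. Put $\lambda=HL_j/N$. A cluster is *wide* if the smallest interval containing it has span greater than $\lambda$. At most $N/H$ clusters are wide.

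Split the strings of batch $j$, in slot order, into $H$ nearly equal groups called *rounds*, and process the rounds in order. The drain keeps a *pool* of edges, initially empty. An edge of length at most $4\lambda$ that is about to enter the pool is settled instead.

A *port* is an end of a pool edge, or an exposed inner end of an untreated edge of the current round. The *load* $\ell(U)$ of a cluster $U$ is the number of ports in it. Always $\ell(U)\le2H^2$.

When a round opens, its spare edges enter the pool. Then, while the round has a hidden slot, we apply the following *step* to the first one. Its predecessor in the string is exposed; call that vertex $z$. Its successor may be exposed too.

1. An exposed neighbor of the slot is *blocked* if it is outer or its cluster has load greater than $\eta H^2$. The step is *blocked* if some neighbor is.
2. Read the tour from $z$ to the hidden slot. A port $u$ of a pool edge $e=\{u,x\}$ is *good* if both of the following hold:
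   - neither $u$ nor $x$ is in a wide cluster;
   - some later pool edge $f=\{u',y\}$ has $u'$ in the cluster of $u$, is aligned with $e$, and satisfies the hypothesis of Lemma 4.2(b).

   Each good port $u$ defines an *arc* from the cluster of $x$ to the cluster of $u$.
3. Expose the slot, and let $h$ be its vertex. If the step is not blocked and some arc leaves the cluster of $h$, choose such an arc whose target has the largest load, as measured before the exposure. Make the corresponding exchange, settle $\{h,x\}$ and $\{u,u'\}$, and put $\{z,y\}$ into the pool with handle $z$.
4. Consider each untreated edge that still joins $h$ to an exposed neighbor $z'$. If $z'$ is blocked, pass the edge on with handle $h$. Otherwise put it into the pool with handle $z'$.

After the last round, pass on all pool edges. In an exchange of the drain we have $\sigma\le2\lambda$ and $d(e),d(f)>4\lambda$, so it is improving by Lemma 4.2(b).

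After stage $J-1$ the rule stops. It is deterministic and runs in polynomial time. Every exchange settles two edges, so there are at most $n/2$ moves.

### 4.4 The Number of Loose Edges

Fix a stage $j$ whose pattern satisfies Lemma 4.3. Then $N=\Theta(m_j/H^2)$, every cluster has between $H^2/2$ and $H^2$ vertices, and every round has at most $2NH$ slots.

**Lemma 4.4.** *If $Q$ is a uniformly random subset of $A_j$ of a given size, then very likely*
$$\sum_U\Big||Q\cap U|-\frac{|Q|}{N}\Big|=O\big(\sqrt{N|Q|}+N\big).$$

**Proof.** Each $|Q\cap U|$ has mean within 1 of $|Q|/N$ and variance at most its mean. By the Cauchy–Schwarz inequality, the sum has expectation at most $\sqrt{N|Q|}+N$. A transposition changes the sum by at most 2. Apply Fact 2.1(c) with $y=N$. ∎

We apply this lemma to three kinds of sets:

- the set $Q_r$ of inner vertices of round $r$;
- the set $Q'_r$ of those vertices of $Q_r$ whose slots are terminal or in positions congruent to $4$, $5$ or $6$ modulo 10;
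- for each $b$, the set of the last $b$ vertices of $A_j$ to be exposed.

Let $\Phi=\sum_U\ell(U)^2$, and let $\bar\ell=\frac1N\sum_U\ell(U)$ be the average load. A step creates or destroys $O(1)$ ports, so it changes $\Phi$ by $O(H^2)$.

**Lemma 4.5.** *Consider an unblocked step taken when $b$ vertices of the batch are hidden, and suppose that these vertices satisfy the bound of Lemma 4.4. The conditional expectation of the change in $\Phi$ is at most*
$$-4\bar\ell+O\big(H\log H+H^2\sqrt{N/b}\big).$$

**Proof.** Let $B$ be the number of ports that are not good. At most $4NH$ ports belong to untreated edges, and at most $4NH$ belong to pool edges with an end in a wide cluster. Sort the ports $u$ of pool edges $\{u,x\}$ in one cluster into four classes, by the direction of $u\to x$ and by whether $d(z,u)\le d(z,x)$. Only the last port of each class lacks a later partner. Hence $B=O(NH)$.

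Suppose $h$ falls in cluster $U$. Exposing it adds two ports to $U$. If no arc leaves $U$, then $\Phi$ rises by at most $4\ell(U)+4$. Otherwise the exchange destroys two ports in $U$, at $h$ and $x$, and two ports in the target cluster. Then $\Phi$ changes by at most $-4t(U)+4$, where $t(U)$ is the largest load of a target of an arc leaving $U$. Put $t(U)=0$ if no arc leaves $U$.

There are $N\bar\ell-B$ arcs, and they start at distinct ports. So the clusters that no arc leaves have total load at most $B$. Also, at most $\ell(U)$ arcs leave $U$. Using $a\ge1+\ln a$, we get
$$\sum_U t(U)\ \ge\sum_{\text{arcs }U\to U'}\frac{\ell(U')}{\ell(U)}\ \ge\ N\bar\ell-B+\sum_{\text{arcs }U\to U'}\big(\ln\ell(U')-\ln\ell(U)\big).$$
The number of arcs entering a cluster is its load minus its number of ports that are not good. The number leaving is at most its load. So the last sum is at least $-B\ln(2H^2)$.

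If the cluster of $h$ were uniformly distributed, the expected change would therefore be at most $-4\bar\ell+O(H\log H)$. By (E) and Lemma 4.4, the true distribution is within total variation distance $O(\sqrt{N/b})$ of uniform. This accounts for the remaining term. ∎

**Lemma 4.6.** *Very likely, the drain has $O_\eta(m_jH^{-1/2})$ blocked steps and ends with $O_\eta(m_jH^{-1/4})$ edges in the pool.*

**Proof.** Let round $r$ have $s$ slots, $o_r$ outer slots and $R_r$ blocked steps. Let $\ell_r$ and $\Phi_r$ be the loads and the potential before it opens, and let $\ell^+$ be the loads just after.

All ports created by opening the round lie in $Q'_r$, at most two per vertex. Also $|Q'_r|\le(\frac3{10}+\frac2H)s\le s/2$. By Lemma 4.4, opening the round raises $\Phi$ by at most
$$4\sum_U|Q'_r\cap U|\,\ell^+(U)\ \le\ 2s\,\overline{\ell^+}+O(NH^{5/2}).$$

The round has at least $s/2-o_r-R_r$ unblocked steps, and $\bar\ell\ge\overline{\ell^+}-O(H)$ throughout. The error terms of Lemma 4.5 sum to $O(NH^{5/2})$ over the round, since it has at most $2NH$ steps and their values of $b$ are distinct. By Fact 2.1(b), very likely the total change in $\Phi$ over the steps exceeds the sum of the conditional expectations by at most $NH^{5/2}$. The unblocked steps thus cancel the term $2s\,\overline{\ell^+}$, up to the errors shown:
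$$\Phi_{r+1}\le\Phi_r+O\big(NH^{5/2}+H^2(o_r+R_r)\big).\tag{1}$$

Next we bound $R_r$. A vertex is a blocked neighbor at most twice. An inner vertex of round $r$ can be blocked only if its cluster satisfies $\ell_r(U)+2|Q_r\cap U|>\eta H^2$. By Lemma 4.4, the clusters with $|Q_r\cap U|>4H$ contain $O(N\sqrt H)$ vertices of $Q_r$ in total. Any other cluster with a blocked vertex has $\ell_r(U)>\eta H^2/2$, and there are at most $4\Phi_r/(\eta^2H^4)$ such clusters. Hence
$$R_r=O\Big(o_r+N\sqrt H+\frac{\Phi_r}{\eta^2H^3}\Big).\tag{2}$$

Substituting (2) into (1) gives
$$\Phi_{r+1}\le\Big(1+O\Big(\frac1{\eta^2H}\Big)\Big)\Phi_r+O(NH^{5/2}+H^2o_r).$$
We have $\Phi_1=0$ and $\sum_r o_r=O(NH)$, and there are $H$ rounds. So $\Phi_r=O_\eta(NH^{7/2})$ for all $r\le H+1$. The final pool has at most $\sqrt{N\Phi_{H+1}}=O_\eta(NH^{7/4})$ edges, and (2) gives $\sum_rR_r=O_\eta(NH^{3/2})$. ∎

Call an exposure *flagged* if it occurs in a trial or in a blocked step. Whether an exposure is flagged is determined before its outcome is seen.

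**Corollary 4.7.** *Very likely, for all $j\le J$ at most $\eta m_j$ edges are loose for stage $j$, and for all $j<J$ stage $j$ has at most $3\eta m_j$ flagged exposures.*

**Proof.** Let $K_j$ be the number of edges loose for stage $j$, where $K_J$ counts those left when the rule stops. Then $K_0=O(m_0/H)\le\eta m_0$.

The sweep passes on at most $K_j/2$ edges from its exchanges. Every other edge loose for stage $j+1$ has an outer end in batch $j$ or $j+1$, or comes from a blocked step or from the final pool. For large $H$, Lemmas 4.3 and 4.6 give inductively
$$K_{j+1}\le K_j/2+O_\eta(m_jH^{-1/4})\le\tfrac34\eta m_j=\eta m_{j+1}.$$

The sweep therefore has at most $\eta m_j/2$ successful trials. Each trial succeeds with conditional probability at least $1/2$, so by Fact 2.1(b) very likely there are at most $2\eta m_j$ trials. By Lemma 4.6 there are at most $\eta m_j$ blocked steps. ∎

### 4.5 The Length of the Settled Edges

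Let $\mathcal G$ be the intersection of the polynomially many very likely events above. It remains to show that requests are served by nearby hubs. For this the handles must be well spread out, as well as few.

We regard sets and multisets of vertices as weightings of $V$. For random weightings $\alpha$ and $\gamma$, write $\alpha\preceq\gamma$ if, uniformly over the vertices $i$ and the stages,
$$E\Big[\mathbf 1_{\mathcal G}\cdot\max_I\big(\alpha(I)-\gamma(I)\big)\Big]=O_H(1).$$
Here $I$ ranges over the empty interval and the intervals with largest element $i$. The relation is transitive. It is preserved by adding two relations and by multiplying both sides by a positive constant.

**Lemma 4.8.**

(a) *If $Y$ is a uniformly random subset of an interval $Z$, of size $\rho|Z|$, then $\frac\rho2Z\preceq Y\preceq2\rho Z$. The implied constant is absolute.*

(b) *Let $Y'$ be a random multiset supported on a random multiset $Y$. Let $\theta,a>0$ be constants such that $E[e^{\theta Y'(I)}\mid Y]\le e^{\theta aY(I)}$ for every interval $I$. Then $Y'\preceq2aY$.*

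**Proof.** (a) Assume $\rho>0$ and let $t=\lceil1/\rho\rceil$. The nonempty intervals $I\cap Z$ have a common right end. For the one of size $qt$, Fact 2.1(a) shows that the positive parts of $Y(I)-2\rho|I\cap Z|$ and $\frac\rho2|I\cap Z|-Y(I)$ have expectation $O(e^{-cq})$, for an absolute $c>0$. For the longest interval the expectations are $O(1)$. Sum these bounds. Rounding any other interval up or down to one of these changes $\rho|I\cap Z|$ by at most 2.

(b) Given $Y$, the multisets $Y\cap I$ are nested, so there is at most one of each size $q$. For that one, the positive part of $Y'(I)-2aq$ has expectation at most $e^{-\theta aq}/\theta$. Sum over $q$. ∎

**Lemma 4.9.** *In each stage $j<J$, the multiset of requests and the set of hubs satisfy* $\text{requests}\preceq\text{hubs}$.

**Proof.** We use Lemma 4.8(a) conditionally on the pattern of the batch concerned. Note that $|S_{j+1}|\ge n_j/2$ and $\beta n_j/2\le|S_j\setminus S_{j+1}|\le2\beta n_j$. Applying item 2 of Lemma 4.3 separately to the inner and the outer hubs gives
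$$\frac{\rho_j}{80}\,S_j\preceq\text{hubs}.\tag{3}$$

Let $Y$ be the multiset of handles at the start of the sweep. Each vertex occurs in it at most twice. We claim that
$$Y\preceq O\big(\sqrt\eta+1/H\big)\,\rho_jS_j.\tag{4}$$
The handles are of three kinds.

*Handles not passed on by stage $j-1$.* These are inner terminal vertices of batch $j$, or outer vertices counted in item 3 of Lemma 4.3, or, for $j=0$, last vertices of strings. These three sets are uniformly random subsets of $S_{j+1}$, of $S_j\setminus S_{j+1}$, and of $S_0$ respectively. Each has density $O(\rho_j/H)$, so Lemma 4.8(a) applies.

For the other two kinds, put $A=A_{j-1}$ and $m=m_{j-1}$. By Lemma 4.8(a), $A\preceq O(\rho_j)S_j$.

*Handles assigned to unblocked neighbors in the previous drain.* Consider those that are still handles at the end of that drain and lie in one cluster. All of them were ports when the last of them was found to be unblocked, so there are at most $\eta H^2$ of them. An interval $I$ meets at most $2A(I)/H^2+2$ clusters. Hence these handles are $\preceq2\eta A$.

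*Handles found by flagged exposures in stage $j-1$.* These are all the remaining handles. The last $\lceil\sqrt\eta\,m\rceil$ vertices of $A$ to be exposed form a uniformly random subset of $S_j$, so they are $\preceq O(\sqrt\eta\,\rho_j)S_j$.

Among the flagged exposures that precede these, let $Y'$ consist of the vertices found by the first $\lfloor3\eta m\rfloor$, or by all of them if there are fewer. On $\mathcal G$ this omits none. By (E), each lands in $I$ with conditional probability at most $A(I)/(\sqrt\eta\,m)$. Therefore
$$E\big[e^{Y'(I)}\mid A\big]\le\exp\big((e-1)\cdot3\sqrt\eta\,A(I)\big)\le\exp\big(6\sqrt\eta\,A(I)\big).$$
Lemma 4.8(b) gives $Y'\preceq12\sqrt\eta\,A$. This proves (4).

Finally, fix an interval $I$. During the sweep, let $\tau$ count the requests made so far in $I$, and let $\tau'$ count those whose trial succeeded. Each trial succeeds with conditional probability at least $1/2$, so $(4/3)^\tau2^{-\tau'}$ is a supermartingale. Each success counted by $\tau'$ disposes of a handle in $I$, so $\tau'\le Y(I)$. At the end of the sweep, therefore,
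$$E\big[(4/3)^\tau\mid Y\big]\le2^{Y(I)}\le(4/3)^{3Y(I)}.$$
Lemma 4.8(b) gives $\text{requests}\preceq6Y$.

The constant in the $O(\cdot)$ of (4) is absolute. So for $\eta$ small enough and $H\ge1/\eta$, the lemma follows from (3) and (4). ∎

**Lemma 4.10.** *If $X_j$ is the total length of the edges settled in stage $j$, then $E[\mathbf 1_{\mathcal G}X_j]=O_H(L_{j-1})$.*

**Proof.** On $\mathcal G$ the drain settles $O(m_j)$ edges, each of length at most $4\lambda$. Their total length is $O(H^3L_j)$.

In the sweep, a successful trial that receives a hub settles length at most $2(d(h,x)+d(u,u'))$. An unserved request settles at most $2L_{j-1}$, and so does the final emptying of the queue.

The earlier edge of a pair waits in the queue while the scan moves from its tail to the other tail. At most two edges wait between insertions. So the distances $d(u,u')$ sum to at most $2L_{j-1}$.

For $i\le n_j$, let $c_i$ be the number of requests at vertices $x\le i$ that are unserved or are served by a hub greater than $i$. Let $I$ be the longest interval ending at $i$, possibly empty, that contains no hub left unused at the end of the sweep. No request passes an unused hub. Hence every request counted by $c_i$ was made in $I$, and every hub in $I$ served a request made in $I$. Thus
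$$c_i=\text{requests}(I)-\text{hubs}(I),$$
and Lemma 4.9 gives $E[\mathbf 1_{\mathcal G}c_i]=O_H(1)$.

The distances $d(h,x)$ sum to at most $\sum_{i<n_j}g_ic_i$, and there are $c_{n_j}$ unserved requests. Since $\sum_{i<n_j}g_i\le L_j$, the lemma follows. ∎

**Proof of Theorem 4.1.** When the rule stops, every tour edge is settled, loose, or inside a string of level $J$. On $\mathcal G$ there are $O(m_J)$ edges of the last two kinds. All have their ends in $S_{J-1}$, so their total length is $O(m_JL_{J-1})=O(L)$ by the choice of $J$.

The edges settled at the outset have total length at most $HL$. Outside $\mathcal G$ the final tour has length at most $nL/2$. By Lemma 4.10, the expected length of the final tour is at most
$$HL+\sum_{j<J}O_H(L_{j-1})+O(L)+P[\text{not }\mathcal G]\cdot\frac{nL}{2}=O_H(L),$$
because the $L_j$ decrease geometrically. As $\eta$ and $H$ are absolute constants, the theorem is proved. ∎

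## 5 Open Problems

- For 2-opt from a random tour, the worst-case ratio under the best pivot rule lies between $\Omega(n^{1/4})$ and $O(\sqrt n)$. What is the right exponent?
- Does best-improvement 3-opt from a random tour have a subpolynomial expected ratio in every metric space? Proposition 3.4 shows that a proof would have to use the rule.
- The instance of Theorem 3.1 has many 2-changes of gain zero. Does a polynomial lower bound survive if such moves are allowed?
- How small can the constant in Theorem 4.1 be? Does it tend to 1 if $k$-changes are allowed and $k$ grows?
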